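# The critical number of responses for concave pairwise fusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concave pairwise fusion finds subgroups by merging subject-specific intercepts as a tuning parameter $\lambda$ increases. Its theory concerns local minimizers or exact recovery of the memberships, and does not say how subgroups form along the path of global minimizers. We answer this question for samples from a fixed distribution. The answer depends on the number $q$ of responses. For $q=1$, the largest fitted group grows gradually. For $q\geqslant3$, it jumps from bounded size to a positive fraction of the sample at an explicit threshold $\lambda\asymp n^{-1/2}$. The case $q=2$ is critical. With spherical Gaussian errors and a known or pre-estimated slope, the largest groups then behave like the components of the Erdős–Rényi random graph, with the same logarithmic constant, the same critical exponents and the same central limit theorem. We also show that, for spherical unimodal errors and a sufficient fixed separation, counting the macroscopic groups gives the true number of subgroups when $q\geqslant2$, but never when $q=1$.

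**Keywords:** multi-response regression; subgroup analysis; concave penalties; solution path; phase transition

## 1 Introduction

Subgroup analysis by pairwise fusion gives every subject its own intercept and penalizes all differences between intercepts. Ma and Huang [1] developed this approach for one response with the MCP and SCAD penalties, and Wu, Zhou and Zheng [2] extended it to $q$ responses. Without covariates it is the clustering criterion of Refs. [3,4]. In practice, subgroups are read from the solution path, as in the fusiongrams of Ref. [2]. It is therefore natural to ask how a subgroup first appears on this path, and whether the number of responses matters.

The available guarantees do not address this. Refs. [1,2] show that the oracle estimator is a local minimizer. Stokell et al. [5] observed that this holds even at separations where no method can recover the memberships. Recovery results for related nonconvex criteria [5–7] need conditions under which the true partition can be found exactly, which excludes a fixed mixture with overlapping components. More is known for the convex penalty. Its population limit was studied by Radchenko and Mukherjee [8] and by Dunlap and Mourrat [9], and Jiang et al. [10] showed that it recovers the central parts of separated Gaussian components. Those arguments rely on convexity.

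A rough calculation suggests what to expect from a bounded concave penalty. Fusing $m$ neighboring subjects saves about $\lambda^2m^2$ in penalty and costs about $m(m/n)^{2/q}$ in fit. The ratio $n\lambda^2(m/n)^{1-2/q}$ favors small groups if $q=1$, favors large groups if $q\geqslant3$, and does not depend on $m$ if $q=2$. The same comparison of exponents appears in Kreitmeier's work [11] on quantizing a known distribution under a Rényi entropy constraint.

This paper makes three contributions. First, we find the threshold at which a macroscopic group appears, and the type of the transition for every $q$. Second, we show that counting macroscopic groups estimates the number of subgroups at fixed separation, provided there is more than one response. Third, for $q=2$ we determine the sizes of the largest groups below, at and above the threshold. To our knowledge, none of these results was available for a concave fusion penalty, even without covariates.

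Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The exact solution path of concave pairwise fusion

### 2.1 Model setting

We observe
$$y_i=(B^0)^{\mathrm T}x_i+u_i,\qquad u_i=c_i^0+e_i,\qquad i=1,\dots,n,\tag{1}$$
where $y_i\in\mathbb R^q$ and $x_i\in\mathbb R^p$, with $q\geqslant1$ and $p\geqslant0$ fixed. As in the simulations of Ref. [2], the intercepts $c_i^0$ are drawn independently from a fixed distribution. Only the density $f$ of $u_i$ will matter. Writing $|\cdot|$ for both Euclidean norm and cardinality, the criterion is
$$Q_n(C,B)=\frac12\sum_i|y_i-B^{\mathrm T}x_i-c_i|^2+\sum_{i<j}p_\lambda(|c_i-c_j|).\tag{2}$$

### 2.2 Estimators

The *joint fit* $(\widehat C,\widehat B)$ is a global minimizer of (2). The *two-step fit* takes a pilot estimator $\widehat B$, not depending on $\lambda$, and a global minimizer $\widehat C$ of $Q_n(\cdot,\widehat B)$. The two coincide when $p=0$. Update (11) of Ref. [2], as printed, is the ADMM step for the two-step problem with the least squares pilot.

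A *group* is a maximal set of subjects with the same fitted intercept. Let $L_1\geqslant L_2\geqslant\cdots$ be the group sizes, padded with zeros. Every statement below holds for every choice of global minimizer.

## 3 Theoretical properties

### 3.1 Notation and conditions

We write "w.h.p." for "with probability tending to one". The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$. The closed ball with center $a$ and radius $r$ is $\mathbb B(a,r)$.

**Condition 3.1** The penalty is $p_\lambda(t)=\lambda^2\rho(t/\lambda)$. Here $\rho$ is continuous, concave and nondecreasing on $[0,\infty)$, $\rho(0)=0$, and $\rho=\rho_\infty>0$ on $[\gamma,\infty)$.

**Condition 3.2** The pairs $(x_i,u_i)$ are i.i.d., $x_i$ is independent of $u_i$, and $f$ is bounded and continuous. For the two-step fit, $x_i$ is also bounded and $\widehat B-B^0=O_P(n^{-1/2})$.

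**Condition 3.3** $f=\sum_{k=1}^K\pi_kf_0(\cdot-\alpha_k)$ with all $\pi_k>0$, where the density $f_0(v)$ is a continuous, strictly decreasing function of $|v|$.

**Condition 3.4** There is a finite nonempty set $V$ such that $\|f\|_\infty-f(v)\asymp\min\{1,\operatorname{dist}(v,V)^2\}$ uniformly in $v$.

Condition 3.1 covers MCP, with $\rho_\infty=\gamma/2$, and SCAD, with $\rho_\infty=(\gamma+1)/2$. Conditions 3.1 and 3.2 are assumed throughout. Condition 3.4 holds for Gaussian densities, and for finite Gaussian mixtures whose highest modes are nondegenerate.

We parametrize the path by
$$\theta=\rho_\infty\lambda^2,\qquad \tau=n\theta,$$
and define
$$\varphi_{a,s}(v)=(s-|v-a|^2)_+,\qquad W(s)=\sup_aE\varphi_{a,s}(u_1),\qquad \tau_c=\inf_{s>0}\frac{s^2}{4W(s)}.\tag{3}$$
For $q\geqslant3$, let $m_0=(p+1)q/(q-2)$ for the joint fit and $m_0=q/(q-2)$ for the two-step fit.

### 3.2 Main results

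**Theorem 3.1** Consider either fit. For each $\tau_+>\tau_c$, w.h.p. $L_1\gtrsim n$ uniformly over $\tau\geqslant\tau_+$. Moreover:

(a) If $q=1$, then $\tau_c=0$, and w.h.p. $L_1\asymp n\tau$ uniformly over $n^{-1}\log n\leqslant\tau\leqslant1$.

(b) If $q=2$, then $\tau_c=1/(2\pi\|f\|_\infty)$. For each $\tau_-<\tau_c$, w.h.p. $L_1\lesssim\log n$ uniformly over $\tau\leqslant\tau_-$.

(c) If $q\geqslant3$, then $0<\tau_c<\infty$. For each $\tau_-<\tau_c$, w.h.p. $L_1\leqslant m_0$ for all $\tau\leqslant\tau_-$. There is also a $\delta>0$ such that w.h.p. no $\lambda>0$ gives $m_0<L_1<\delta n$.

Thus the largest group passes through all orders between $\log n$ and $n$ when $q=1$, and skips them all when $q\geqslant3$. For the two-step fit with $q\geqslant5$ we have $m_0<2$, so the very first fusion on the path already joins a positive fraction of the sample.

**Theorem 3.2** Consider either fit, and assume Condition 3.3. Let $\tau_0$ be the threshold (3) computed for $f_0$, and let $b=\min_{k\ne l}|\alpha_k-\alpha_l|$, with $b=\infty$ if $K=1$.

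(a) If $q\geqslant2$ and $K=1$, then $\sup_{\lambda>0}L_2/n\to0$ in probability. If $\tau$ is fixed and $W(s)-s^2/(4\tau)$ has a unique maximizer $s_\tau$ on $[0,\infty)$, then $L_1/n\to s_\tau/(2\tau)$ in probability.

(b) Let $q\geqslant2$ and fix $\tau>\tau_0/\min_k\pi_k$. For every sufficiently small $\eta>0$ there is a finite $b_0$, depending only on $f_0$, $(\pi_k)$, $\tau$ and $\eta$, with the following property. If $b\geqslant b_0$, then w.h.p. exactly $K$ groups have more than $\eta n$ members. If also $q\geqslant3$, then w.h.p. all other groups have at most $m_0$ members.

(c) If $q=1$, then for every fixed $\tau>0$ and every fixed $k$, w.h.p. $L_k\gtrsim n$.

With two or more responses, no tuning parameter splits a homogeneous spherical population into two macroscopic groups. With one response, every fixed $\tau$ splits it into arbitrarily many. In part (b) the separation does not grow with $n$, so exact recovery of the memberships is impossible. Nevertheless, for $q\geqslant3$, the number of groups with more than $m_0$ members is a consistent estimator of $K$.

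**Remark 3.1** For $u_i\sim N(0,I_q)$ we have $W(s)=sF_q(s)-qF_{q+2}(s)$, where $F_q$ is the $\chi_q^2$ distribution function. For $q\geqslant3$, the infimum in (3) is attained where $sF_q(s)=2qF_{q+2}(s)$. At this point $\tau_c=s/(2F_q(s))$, and the limit of $L_1/n$ jumps from $0$ to $F_q(s)$. The jump is about $0.58$ for $q=3$ and $0.88$ for $q=6$.

We now turn to the critical case. Put $I(t)=t-1-\log t$.

**Theorem 3.3** Let $q=2$, consider the two-step fit, and write $t=\tau/\tau_c$. Fix $k\geqslant1$.

(a) If $t\in(0,1)$ is fixed, then $L_k/\log n\to1/I(t)$ in probability.

(b) If Condition 3.4 holds and $t=1+O(n^{-1/3})$, then $L_k/n^{2/3}$ and $n^{2/3}/L_k$ are both bounded in probability.

(c) Let $u_i\sim N(\alpha,\sigma^2I_2)$, so that $\tau_c=\sigma^2$. Fix $t>1$, and let $\mu\in(0,1)$ solve $1-\mu=e^{-t\mu}$. Then
$$\frac{L_1-n\mu}{\sqrt n}\xrightarrow{d}N\left(0,\ \frac{\mu(1-\mu)}{\{1-t(1-\mu)\}^2}\right),$$
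and $L_k/\log n\to1/I(t)$ in probability if $k\geqslant2$.

Each of these conclusions, with the same constants, is a classical theorem about the component sizes of the random graph $G(n,t/n)$ [12–14]. There is a heuristic reason. For a standard planar Gaussian, $|u_i|^2/2$ is exponential. A group of size $m$ at the mode consists roughly of the subjects with $|u_i|^2/2\leqslant tm/n$, which is the final-size rule in Sellke's construction of an epidemic [15]. However, the centers of the fitted groups are free and the groups compete for members, so our proofs do not use a coupling with a graph. They use techniques from scan statistics [16] and cube root asymptotics [17], together with the following deterministic result.

Let $z_i=y_i-\widehat B^{\mathrm T}x_i$. For a set $S$ of subjects with mean residual $\bar z_S$, define the gain from fusing it by
$$g(S)=\theta|S|(|S|-1)-\sum_{i\in S}|z_i-\bar z_S|^2,\qquad g(\varnothing)=0.$$
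Put $D_0=50\gamma^2/\rho_\infty$, and call a group *large* if it has more than $D_0$ members.

**Proposition 3.1** The following hold for either fit, all data and all $\lambda>0$.

(a) If $i$ belongs to a group $A$, then $|z_i-\widehat c_i|^2\leqslant2\theta\max(|A|,D_0)$.

(b) A large group $A$ has intercept $\bar z_A$, which is at distance at least $\gamma\lambda$ from all other fitted intercepts, and $g(A)\geqslant0$. If $i$ belongs to another group $A'$, then $|z_i-\bar z_A|^2\geqslant2\theta\{|A|-\max(|A'|,D_0)\}$.

(c) Distinct large groups satisfy $|\bar z_A-\bar z_{A'}|^2\geqslant2\theta(|A|+|A'|)$.

(d) Every set $S$ of subjects satisfies
$$g(S)\leqslant\sum_{A\text{ large},\ A\cap S\ne\varnothing}g(A)+2\theta D_0|S|.$$

Parts (a) and (c) are analogues of the bounding-ball property of convex clustering [9,18]. The main point is the isolation in (b). It explains why the limits above depend on the penalty only through $\rho_\infty$.

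## 4 Conclusions

The number of responses determines how concave fusion forms subgroups: gradually for one response, through an Erdős–Rényi transition for two, and by a jump for three or more. Our results concern global minimizers, which ADMM need not find. Theorems 3.1 and 3.2 cover joint estimation of the slope. Theorem 3.3 is proved for the two-step fit, and hence for the joint fit only when $p=0$. Its extension to the joint fit with covariates remains open, as does the limit distribution of $L_1/n^{2/3}$ in the critical window.

## References

[1] Ma S, Huang J. A concave pairwise fusion approach to subgroup analysis. Journal of the American Statistical Association, 2017, 112: 410–423.

[2] Wu J, Zhou J, Zheng Z. Subgroup analysis for multi-response regression. Journal of University of Science and Technology of China, 2021, 51(3): 216–227.

[3] Pan W, Shen X, Liu B. Cluster analysis: unsupervised learning via supervised learning with a non-convex penalty. Journal of Machine Learning Research, 2013, 14: 1865–1889.

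[4] Marchetti Y, Zhou Q. Solution path clustering with adaptive concave penalty. Electronic Journal of Statistics, 2014, 8: 1569–1603.

[5] Stokell B G, Shah R D, Tibshirani R J. Modelling high-dimensional categorical data using nonconvex fusion penalties. Journal of the Royal Statistical Society Series B, 2021, 83: 579–611.

[6] Wu C, Kwon S, Shen X, Pan W. A new algorithm and theory for penalized regression-based clustering. Journal of Machine Learning Research, 2016, 17(188): 1–25.

[7] Behdin K, Benbaki R, Radchenko P, Mazumder R. Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854, 2026.

[8] Radchenko P, Mukherjee G. Convex clustering via $\ell_1$ fusion penalization. Journal of the Royal Statistical Society Series B, 2017, 79: 1527–1546.

[9] Dunlap A, Mourrat J C. Sum-of-norms clustering does not separate nearby balls. Journal of Machine Learning Research, 2024, 25.

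[10] Jiang T, Vavasis S, Zhai C W. Recovery of a mixture of Gaussians by sum-of-norms clustering. Journal of Machine Learning Research, 2020, 21.

[11] Kreitmeier W. Error bounds for high-resolution quantization with Rényi-$\alpha$-entropy constraints. Acta Mathematica Hungarica, 2010, 127: 34–51.

[12] Erdős P, Rényi A. On the evolution of random graphs. Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 1960, 5: 17–61.

[13] Janson S, Łuczak T, Ruciński A. Random Graphs. New York: Wiley, 2000.

[14] Pittel B. On tree census and the giant component in sparse random graphs. Random Structures and Algorithms, 1990, 1: 311–342.

[15] Sellke T. On the asymptotic distribution of the size of a stochastic epidemic. Journal of Applied Probability, 1983, 20: 390–394.

[16] Penrose M. Random Geometric Graphs. Oxford: Oxford University Press, 2003.

[17] Kim J, Pollard D. Cube root asymptotics. Annals of Statistics, 1990, 18: 191–219.

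[18] Nguyen C H, Mamitsuka H. On convex clustering solutions. arXiv:2105.08348, 2021.

[19] van der Vaart A W, Wellner J A. Weak Convergence and Empirical Processes. New York: Springer, 1996.

[20] Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005, 9: 323–375.

## Appendix

### A.1 Proof of Proposition 3.1

We first check that minimizers exist. For fixed $B$, the criterion is continuous and coercive. For the joint problem, take a minimizing sequence. Pass to a subsequence along which each $y_i-B^{\mathrm T}x_i-c_i$ converges, and each $B^{\mathrm T}(x_i-x_j)$ either converges or diverges in norm. The finite limits are realized by a single matrix, since a linear map has closed range. This matrix does at least as well as the limit, since the divergent pairs pay the maximal penalty.

Write $c_i=\widehat c_i$ and $h(v)=1-p_\lambda(|v|)/\theta$. Then $0\leqslant h\leqslant1$, $h(0)=1$, and $h(v)=0$ for $|v|\geqslant\gamma\lambda$. The fit maximizes
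$$G=\theta n(n-1)-2Q_n=\theta\sum_{i\ne j}h(c_i-c_j)-\sum_i|z_i-c_i|^2.$$
Put $D_i=\sum_jh(c_i-c_j)$, including the term $j=i$, and $R_i=\sqrt{2\theta D_i}$.

Moving $c_i$ to $z_i$ cannot increase $G$, so $|z_i-c_i|\leqslant R_i$. Moving $c_i$ to $c_j$ cannot increase it either, so
$$|z_i-c_i|^2-2\theta D_i\leqslant|z_i-c_j|^2-2\theta D_j.\tag{A1}$$
These two facts give $R_j\leqslant R_i+|c_i-c_j|$.

Fix $i$ and let $S=\{j:|c_j-c_i|<\gamma\lambda\}$, so that $D_i\leqslant|S|$. For $j\in S$,
$$|z_j-c_i|\leqslant R_j+\gamma\lambda\leqslant R_i+2\gamma\lambda.$$
Choose $J$ uniformly from $S$, and move all intercepts in $S$ to $c_J$. The penalty within $S$ disappears. The expected penalty between $S$ and its complement is unchanged. The expected change in the first term of (2) is $|S|^{-1}\sum_{j<l}\langle z_j-z_l,c_j-c_l\rangle$, where the sum is over pairs in $S$. By concavity, $p_\lambda(r)\geqslant\theta r/(2\gamma\lambda)$ for $r\leqslant2\gamma\lambda$. Optimality therefore implies
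$$\frac{\theta}{2\gamma\lambda}\sum_{j<l}|c_j-c_l|\leqslant\frac{2(R_i+2\gamma\lambda)}{|S|}\sum_{j<l}|c_j-c_l|.$$
Suppose the intercepts in $S$ are not all equal, and put $\beta=\gamma/\sqrt{2\rho_\infty}$. Then $D_i\leqslant8\beta(\sqrt{D_i}+2\beta)$, which gives $D_i\leqslant100\beta^2=D_0$.

Hence $D_i>D_0$ forces the group $A$ of $i$ to be at distance at least $\gamma\lambda$ from all other intercepts, and then $D_i=|A|$. Since always $D_i\geqslant|A|$, we conclude that $D_i=|A|$ on large groups and $D_i\leqslant D_0$ elsewhere. This proves (a).

A large group has $h=0$ with all outsiders, so moving it cannot lose any of these terms. Its intercept is therefore $\bar z_A$, and it contributes exactly $g(A)$ to $G$. Resetting $c_i=z_i$ on $A$ shows that $g(A)\geqslant0$. The rest of (b) follows from (A1).

Merging two large groups of sizes $m$ and $m'$ at their common mean increases $G$ by at least
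$$2\theta mm'-\frac{mm'}{m+m'}|\bar z_A-\bar z_{A'}|^2.$$
This cannot be positive, which proves (c).

For (d), set $c_i=\bar z_S$ on $S$, and set $c_i=z_i$ for the remaining members of large groups that meet $S$. The terms removed from $G$ total at most $\sum g(A)+2\theta D_0|S|$, and the new terms total at least $g(S)$. ∎

### A.2 Auxiliary inequalities

From now on, $G$ denotes the optimal value. The bounds on $D_i$ give
$$G\leqslant\sum_{|A|>m}g(A)+\tau m\qquad(m\geqslant D_0).\tag{A2}$$
Note that $\theta m^2=\max_s\{sm-s^2/(4\theta)\}$, attained at $s=2\theta m$. Thus a large group with center $a$ and $s=2\theta|A|$ satisfies
$$g(A)\leqslant\sum_{i\in A}\varphi_{a,s}(z_i)-\frac{ns^2}{4\tau}.\tag{A3}$$
For arbitrary $a$ and $s$, the set $S=\{i:|z_i-a|^2<s\}$ satisfies
$$g(S)\geqslant\sum_i\varphi_{a,s}(z_i)-\frac{ns^2}{4\tau}-\theta|S|.\tag{A4}$$

Let $z_i^0=u_i$ for the joint fit and $z_i^0=z_i$ for the two-step fit. These are the residuals of a feasible slope, and $\max_i|z_i^0-u_i|=O_P(n^{-1/2})$. We may fuse any disjoint sets of these residuals and fit the others exactly, so $G$ is at least the sum of the corresponding gains. In particular, for disjoint balls $\mathbb B(a_j,\sqrt{s_j})$,
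$$G\geqslant\sum_j\Big\{\sum_i\varphi_{a_j,s_j}(z_i^0)-\frac{ns_j^2}{4\tau}-\tau\Big\}.\tag{A5}$$
Take one ball with $s=2\tau y$ and use (A2). For all $a$ and all $y>0$,
$$\max(L_1,D_0)\geqslant\sum_i\big(2y-|z_i^0-a|^2/\tau\big)_+-ny^2-1.\tag{A6}$$
The right side is nondecreasing in $\tau$.

Let $P$ be the law of $(x,u)$ and $P_n$ its empirical version. Random parameters are held fixed when we integrate against $P$. The sets
$$H_{\Lambda,a,s}=\{(x,u):|u-\Lambda^{\mathrm T}x-a|^2\leqslant s\}$$
are defined by quadratic polynomials, so they form a VC class. For $\Lambda=\widehat B-B^0$ we have $z_i=u_i-\Lambda^{\mathrm T}x_i$. We use three standard facts.

**(E1)** This class is Glivenko–Cantelli and Donsker, and so is the class of unions of a fixed number of its members [19, Sections 2.4–2.6].

**(E2)** For some constant $M_0$, w.h.p. every set $H$ in the class satisfies $P_n(H)\leqslant P(H)+M_0\sqrt{P_n(H)\log n/n}$ [20, Theorem 5.1].

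**(E3)** For a Borel set $U\subset\mathbb R^2$, let $Z(U)$ be the supremum of $|(P_n-P)(u\in D)|$ over discs $D\subset U$. Then $EZ(U)^2\lesssim P(u\in U)/n$, with an absolute constant [19, Theorem 2.14.1].

Since $\varphi_{a,s}(v)=\int_0^s\mathbf 1\{|v-a|^2\leqslant w\}\,dw$, these facts also control averages of $\varphi_{a,s}$.

### A.3 Proof of Theorem 3.1

Write $\int\varphi_{a,s}=\kappa_qs^{1+q/2}$, where $\kappa_2=\pi/2$. Then
$$W(s)\leqslant\min\{s,\ \kappa_q\|f\|_\infty s^{1+q/2}\}.$$
By continuity of $f$, also $W(s)/s^{1+q/2}\to\kappa_q\|f\|_\infty$ as $s\to0$. This proves the assertions about $\tau_c$.

If $\tau_+>\tau_c$, choose $a$ and $s$ with $E\varphi_{a,s}(u)>s^2/(4\tau_+)$. Apply (A6) with $y=s/(2\tau_+)$. By the law of large numbers, w.h.p. $L_1\gtrsim n$ for all $\tau\geqslant\tau_+$.

By Proposition 3.1(a) and (E2), w.h.p. every large group, at every $\tau$, has a size $m$ satisfying
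$$1-M_0\sqrt{\frac{\log n}{m}}\leqslant\omega_q\|f\|_\infty(2\tau)^{q/2}\Big(\frac mn\Big)^{q/2-1}.\tag{A7}$$
Here $\omega_q$ is the volume of the unit ball, and $P(H)$ has been bounded by conditioning on $x$. For $q=2$ the right side equals $\tau/\tau_c$, which proves (b).

*Part (a).* Inequality (A7) gives $L_1\lesssim\log n+n\tau$. For the lower bound, w.h.p. a fixed interval, of length $R$ say, contains at least half of the $z_i^0$. Let $m=\lfloor\delta n\tau\rfloor$ with $\delta$ small, and form $\lfloor n/(2m)\rfloor$ disjoint blocks of $m$ consecutive points in this interval. At least $n/(8m)$ blocks have length at most $8Rm/n$. Each of them has gain at least
$$\theta m^2/2-64R^2m^3/n^2\geqslant\theta m^2/4.$$
Hence $G\geqslant\tau m/32$, and (A2) gives $\max(L_1,D_0)\geqslant m/32$.

*Part (c).* Fix $T$. By (A7), w.h.p. every group at every $\tau\leqslant T$ has size either $O(\log n)$ or at least $\delta n$. Here $\delta$ depends only on $q$, $T$ and an upper bound for $f$.

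Consider the joint fit, and put $m_*=\lfloor m_0\rfloor+1$ and $w_i=(1,x_i^{\mathrm T})^{\mathrm T}$. A group of size between $m_*$ and $O(\log n)$ yields $m_*$ indices and a matrix $\Lambda'$ with
$$|u_i-\Lambda'w_i|\leqslant r,\qquad r\asymp\sqrt{\log n/n}.$$
Fix these indices and condition on the covariates. Among their $w_i$, choose a basis of the span with maximal volume. By Cramer's rule, each remaining $w_i$ is a combination of the basis vectors with coefficients in $[-1,1]$. The corresponding $u_i$ must then lie within $(p+2)r$ of the same combination of the basis $u_j$'s. This has probability $O(r^{q(m_*-p-1)})$. Since $m_*(q-2)>q(p+1)$, the union bound over $n^{m_*}$ choices tends to zero. For the two-step fit, the same argument applies with $w_i=1$, because $\max_i|z_i-u_i|=o_P(r)$. Thus
$$\text{w.h.p., for all }\tau\leqslant T,\text{ no group has size in }(m_0,\delta n).\tag{A8}$$
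Taking $T=\tau_+=2\tau_c$ proves the last claim of (c).

Finally, let $A$ be a large group of size $m$, and put $s=2\tau m/n$. By (A3), (E1) and (3), uniformly in $\tau$,
$$0\leqslant\frac{g(A)}{ns}\leqslant\frac{W(s)}s-\frac s{4\tau}+o_P(1)\leqslant\frac m{2n}\Big(\frac\tau{\tau_c}-1\Big)+o_P(1).$$
This excludes $m\geqslant\delta n$ for $\tau\leqslant\tau_-$, and (A8) completes the proof. ∎

### A.4 Proof of Theorem 3.2

The following majorization inequality shows that one ball is better than several when $q\geqslant2$. Put $W_0(s)=\int\varphi_{0,s}f_0$.

**Lemma A.1** Let $q\geqslant2$. There is a nondecreasing function $\Delta$, with $\Delta(0)=0$ and $\Delta>0$ on $(0,\infty)$, such that for any finite family $(a_j,s_j)$ and $S=(\sum_js_j^2)^{1/2}$,
$$\int\big(\max_j\varphi_{a_j,s_j}\big)f_0\leqslant W_0(S)-\Delta\big(S-\max_js_j\big).$$

*Proof.* Write $f_0(v)=\int\mathbf 1\{|v|^2\leqslant w\}\,\nu(dw)$, where $\nu$ is a finite measure that charges every open interval in $(0,\infty)$. Fix $w$. Put $U=\mathbb B(0,\sqrt w)$, $y=(S-w)_+$ and $d_j=(s_j-y)_+$. Since $\max_j\varphi_{a_j,s_j}\leqslant y+\sum_j\varphi_{a_j,d_j}$,
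$$\int_U\max_j\varphi_{a_j,s_j}\leqslant y\operatorname{vol}(U)+\kappa_q\sum_jd_j^{1+q/2},$$
whereas
$$\int_U\varphi_{0,S}=y\operatorname{vol}(U)+\kappa_q(S-y)^{1+q/2}.$$
If $d\ne0$, then $S^2\geqslant\sum_{d_j>0}(d_j+y)^2\geqslant(\|d\|_2+y)^2$. Because $q\geqslant2$, it follows that
$$\|d\|_{1+q/2}\leqslant\|d\|_2\leqslant S-y.$$
So the first integral is at most the second. If $w\leqslant S-\max_js_j$, then $d=0$ and the difference is at least $\kappa_qw^{1+q/2}$. Integrate against $\nu$, and take $\Delta(r)=\kappa_q\int_0^rw^{1+q/2}\nu(dw)$. ∎

In particular, $W_0$ is the function $W$ of (3) for the density $f_0$. Put
$$\Psi_k(s)=\pi_kW_0(s)-\frac{s^2}{4\tau},\qquad\psi_k=\max_{s\geqslant0}\Psi_k(s).$$
The maximum is attained in $[0,2\tau]$, since $W_0'\leqslant1$.

Let $q\geqslant2$, let $\tau$ range over a compact subset of $(0,\infty)$, and suppose $b>2\sqrt{2\tau}$. Applying (A5) to balls centered at the $\alpha_k$ gives $G/n\geqslant\sum_k\psi_k-o_P(1)$.

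For an upper bound, fix $\varepsilon>0$ and list the groups $A_j$ with more than $\varepsilon n$ members. Let $a_j$ be their centers and $s_j=2\theta|A_j|$, so that $\sum_js_j\leqslant2\tau$. The level sets of $\Phi=\max_j\varphi_{a_j,s_j}$ are unions of at most $1/\varepsilon$ balls. By (A2), (A3), (E1) and conditioning on $x$,
$$G/n\leqslant\max_vE\Phi(u-v)-\sum_j\frac{s_j^2}{4\tau}+\tau\varepsilon+o_P(1).$$
Translate all centers by a maximizing $v$, and assign each to a nearest $\alpha_k$. Let $S_k$ and $s_k^*$ be the Euclidean norm and the maximum of the $s_j$ assigned to $k$, both zero if there are none. Centers not assigned to $k$ are at distance at least $b/2$ from $\alpha_k$. Apply Lemma A.1 to each mixture component and compare the two bounds on $G$. Uniformly in $\tau$,
$$\sum_k\big\{\psi_k-\Psi_k(S_k)+\pi_k\Delta(S_k-s_k^*)\big\}\leqslant\tau\varepsilon+2\tau\int_{|v|\geqslant b/2-\sqrt{2\tau}}f_0+o_P(1).\tag{A9}$$
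If two groups with more than $\eta n$ members are assigned to $k$, then
$$S_k-s_k^*\geqslant\frac{(2\tau\eta)^2}{S_k+s_k^*}\geqslant\tau\eta^2.\tag{A10}$$

*Part (a).* Fix $\eta>0$. For $\tau\leqslant\tau_c/2$, Theorem 3.1 gives $L_1=o_P(n)$ uniformly. By (A6) with $y=1$, there is a $T$ such that w.h.p. $L_1\geqslant(1-\eta)n$ for all $\tau\geqslant T$. On $[\tau_c/2,T]$, choose $\varepsilon<\eta$ with $T\varepsilon<\Delta(\tau_c\eta^2/2)$. Then (A9) and (A10) exclude $L_2>\eta n$ w.h.p.

For fixed $\tau$, (A9) with small $\varepsilon$ forces $S_1$ and $s_1^*$ to be close to $s_\tau$. Since $|s_1^*-2\tau L_1/n|\leqslant2\tau\varepsilon$, the limit of $L_1/n$ follows.

*Part (b).* Here $\psi_k>0$ for all $k$, because $\pi_k\tau>\tau_0$. Take $\eta$ with $2\tau\eta+\tau\eta^2<\min_k\psi_k/2$. Choose $\varepsilon<\eta$ and $b_0$ so that w.h.p. the right side of (A9) is less than $\min_k\min\{\psi_k/2,\pi_k\Delta(\tau\eta^2)\}$.

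Since $\Psi_k(s)\leqslant s$, we get $S_k>\psi_k/2$ and $S_k-s_k^*<\tau\eta^2$. Hence $s_k^*>2\tau\eta$, so each component receives a group with more than $\eta n$ members. By (A10), it receives only one. For $q\geqslant3$, take also $\eta<\delta$ in (A8). This $\delta$ does not depend on the $\alpha_k$, because $f\leqslant f_0(0)$.

*Part (c).* By Theorem 3.1, w.h.p. $L_1\geqslant\delta n$ for some $\delta>0$. Let $a$ be the center of the largest group and $\Lambda=\widehat B-B^0$. Then (E1) gives $P(H_{\Lambda,a,2\tau})\geqslant\delta/2$. Hence $P(|\Lambda^{\mathrm T}x+a|\leqslant R)\geqslant\delta/4$ for a constant $R$. As $f$ is positive and continuous, the density of $u-\Lambda^{\mathrm T}x-a$ has a deterministic positive lower bound on each bounded interval.

Put $a_j=a+3j(1+\sqrt\tau)$ for $j=1,\dots,k$. For $s\leqslant1$ we have $E\varphi_{a_j,s}(u-\Lambda^{\mathrm T}x)\gtrsim s^{3/2}$. For a small fixed $s$, (A4) and (E1) therefore show that each set $S_j=\{i:|z_i-a_j|^2<s\}$ has $g(S_j)\gtrsim n$.

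The residuals of a group have diameter at most $2\sqrt{2\tau}$, so a group meets at most one $S_j$. Some $S_j$ thus misses the $k-1$ largest groups. Proposition 3.1(d) gives $n\lesssim g(S_j)\leqslant\tau L_k+2\tau D_0$. ∎

### A.5 Proof of Theorem 3.3

Rescale the responses and $\lambda$ so that $\|f\|_\infty=1/(2\pi)$. Then $\tau=t$. Put $\Lambda=\widehat B-B^0$. By Condition 3.2, it suffices to work, for each fixed $M_1$, on the event that
$$|\Lambda^{\mathrm T}x|\leqslant\eta_n:=M_1n^{-1/2}$$
throughout the support of $x$. In particular, $|z_i-u_i|\leqslant\eta_n$. Constants may depend on $M_1$. In the next two lemmas, $t$ is fixed.

**Lemma A.2** Suppose $2\pi tf\leqslant t_0$ on a Borel set $U$, where $0<t_0<1$, and let $\beta>1/I(t_0)$. Then w.h.p. every group whose $u_i$ all lie in $U$ has fewer than $\beta\log n$ members.

*Proof.* Choose $\varepsilon\in(0,1)$ such that $t_1=t_0(1+2\varepsilon)^2<1$ and $\beta I(t_1)>1$. Fix a finite $\varepsilon$-net of $\mathbb B(0,2)$.

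Consider such a group of size $m\geqslant\beta\log n$, and put $R=\sqrt{2\theta m}$. Its $u_j$ lie in a disc of radius $R+\eta_n\leqslant(1+\varepsilon)R$. For any member $i$, they therefore lie in $\mathbb B(u_i+Rv,(1+2\varepsilon)R)$ for some $v$ in the net.

For fixed $i$, $v$ and $m$, and given $u_i$, the number $N$ of other points in this disc and in $U$ is binomial with mean at most $t_1m$. Thus
$$\Pr(N\geqslant m-1)\leqslant t_1^{m-1}Et_1^{-N}\leqslant t_1^{-1}e^{-mI(t_1)}.$$
The sum over $i$, $v$ and $m$ is $O(n^{1-\beta I(t_1)})\to0$. ∎

**Lemma A.3** Suppose $t_0=2\pi tf(v_0)\in(0,1)$ and $0<\beta<1/I(t_0)$. Then w.h.p. some group of size at least $\beta\log n$ has a member with $|u_i-v_0|\leqslant1/\log n$.

*Proof.* We find a slightly overcrowded disc and show that smaller groups cannot match the gain from fusing it. Put $\kappa=1/t_0-1$ and choose $\beta'\in(\beta,1/I(t_0))$. Choose $\delta>0$ so small that $(1+\delta/\kappa)\beta<\beta'$ and $\beta'J<1$, where
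$$J=(1+\delta)\log\frac{1+\delta}{t_0}-(1+\delta)+t_0.$$
Let $m=\beta'\log n$ and $\ell=\sqrt{2\theta m}$. Let $\nu$ have density $(1+\delta)/\pi$ on the unit disc and $t_0/\pi$ on the rest of $\mathbb B(0,4)$.

*Step 1: finding the disc.* The disc $\mathbb B(v_0,1/\log n)$ contains $n^{1-o(1)}$ disjoint windows $\mathbb B(v,4\ell)$. Suppose first that the sample size is Poisson with mean $n$. The windows are then independent. In each window, the points $(u_i-v)/\ell$ have intensity $(t_0/\pi+o(1))m$.

Fix a finite partition of $\mathbb B(0,4)$ into cells of positive area, each inside or outside the unit disc. By Stirling's formula, the probability that every cell $E$ holds exactly $\lfloor m\nu(E)\rfloor$ points is $n^{-\beta'J+o(1)}$. So all windows fail with probability at most $\exp(-n^c)$ for some $c>0$. Conditioning on sample size $n$ multiplies this by $O(\sqrt n)$.

Now let the mesh tend to zero sufficiently slowly. W.h.p. there is a window whose rescaled points, with weight $1/m$ each, form a measure within a deterministic $o(1)$ of $\nu$ in the bounded Lipschitz metric. Since $\eta_n/\ell\to0$, this remains true when these $u_i$ are replaced by their $z_i$.

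*Step 2: bounding the competitors.* For a set $A$ of subjects in this window, put $\nu_A=m^{-1}\sum_{i\in A}\delta_{(z_i-v)/\ell}$. Then
$$\frac{g(A)}{\theta m^2}=\Gamma(\nu_A)-\frac{|A|}{m^2},\qquad\Gamma(\nu')=\nu'(\mathbb R^2)^2-2\min_a\int|w-a|^2\nu'(dw).$$
The functional $\Gamma$ is weakly continuous on measures supported in a fixed compact set. For $S=\{i:|u_i-v|\leqslant\ell\}$, we obtain $g(S)/(\theta m^2)\to\delta(1+\delta)$.

Suppose $\nu'\leqslant\nu$ has mass $\xi$ inside the unit disc and mass $\zeta$ outside it. Any disc of area $\pi w$ has $\nu'$-mass at most
$$\min\Big\{(1+\delta)w,\ \xi+t_0\Big(w-\frac{\xi}{1+\delta}\Big)\Big\}.$$
This bounds the quantiles of the squared distance to any center from below. Integrating them gives
$$\Gamma(\nu')\leqslant(\xi+\zeta)^2-\frac{\xi^2+2\xi\zeta}{1+\delta}-\frac{\zeta^2}{t_0}\leqslant\frac{\delta}{1+\delta}\Big(1+\frac\delta\kappa\Big)\xi^2,\tag{A11}$$
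where the last step maximizes over $\zeta$.

*Step 3: comparison.* If the lemma fails, we can choose realizations along a subsequence for which Step 1 holds and all groups meeting $S$ have fewer than $\beta\log n$ members. By Proposition 3.1(a), these groups lie in the window.

Fix $\varepsilon>0$. The groups of size at most $\varepsilon m$ contribute at most $\varepsilon\nu(\mathbb R^2)+o(1)$ to $\sum g(A)/(\theta m^2)$. There are boundedly many others. Along a further subsequence, their measures converge to limits $\nu_j$ with $\sum_j\nu_j\leqslant\nu$. The masses $\xi_j$ of these limits in the unit disc satisfy $\xi_j\leqslant\beta/\beta'$ and $\sum_j\xi_j\leqslant1+\delta$. Proposition 3.1(d) and (A11) yield
$$\delta(1+\delta)\leqslant\varepsilon\nu(\mathbb R^2)+\delta(1+\delta/\kappa)\beta/\beta'.$$
This is false for small $\varepsilon$. ∎

**Proof of part (a).** Lemma A.2 with $U=\mathbb R^2$ gives the upper bound, and so all groups have diameter $o(1)$. For the lower bound, apply Lemma A.3 at $k$ distinct points where $f$ is close to its supremum. The resulting groups are distinct.

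**Proof of part (b), upper bound.** Condition 3.4 gives a constant $c>0$ such that
$$P(u\in\mathbb B(a,r))\leqslant\frac{r^2}2\big[1-c\min\{1,r^2+\operatorname{dist}(a,V)^2\}\big].$$
Indeed, if $\operatorname{dist}(a,V)\geqslant2r$, the whole disc is at distance at least $\operatorname{dist}(a,V)/2$ from $V$. Otherwise, at least half of its area is at distance at least $r/\sqrt{2|V|}$ from $V$.

Suppose a group has center $a$ and size $m\geqslant Mn^{2/3}$, where $M\geqslant1$. Put $r=\sqrt{2tm/n}+\eta_n$. For large $n$, we have $\sqrt Mn^{-1/6}\leqslant r\leqslant2$ and
$$P_n(u\in\mathbb B(a,r))\geqslant\frac mn\geqslant\frac{r^2}2\big(1-O(n^{-1/3})\big),$$
with a constant independent of $M$. For large $M$, it follows that
$$(P_n-P)(u\in\mathbb B(a,r))\gtrsim r^2\min\{1,r^2+\operatorname{dist}(a,V)^2\}.\tag{A12}$$

For each scale $\ell=2^j\sqrt Mn^{-1/6}\leqslant2$, with $j\geqslant0$, tile the plane by squares $Q$ of side $\ell$. Let $Q^+$ be the $2\ell$-neighborhood of $Q$. By (E3) and Markov's inequality, the probability that (A12) holds for some $a$ and some $r\in[\ell,2\ell)$ is at most a constant times
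$$\frac1{n\ell^4}\sum_Q\Big\{P(u\in Q^+)+\frac{\ell^2}{(\ell^2+\operatorname{dist}(Q,V)^2)^2}\Big\}\lesssim\frac1{n\ell^6}.$$
The sum over $j$ is $O(M^{-3})$. Hence $L_1=O_P(n^{2/3})$.

**Proof of part (b), lower bound.** Fix $v_0\in V$ and $v\in\mathbb R^2$, and put $U=\mathbb B(v_0+n^{-1/6}v,n^{-1/6})$. We show that for small $\varepsilon$, with limiting probability arbitrarily close to one, some group of size above $\varepsilon n^{2/3}$ has a member with $u_i\in U$. This suffices. By the upper bound, all groups have diameter $O_P(n^{-1/6})$, so $k$ sufficiently distant choices of $v$ give $k$ distinct groups.

We use the elementary inequality
$$\varphi_{a,r^2}(w)\leqslant\varphi_{a,(r+\eta_n)^2}(w')\qquad\text{for }|w-w'|\leqslant\eta_n.\tag{A13}$$

First we find a set with positive gain. Let $r=\delta n^{-1/6}$, and place $N\asymp\delta^{-2}$ disjoint discs $\mathbb B(a_j,2r)$ in $U$. Put $S_j=\{i:|z_i-a_j|<r+\eta_n\}$. Its members have $u_i\in U$, and $\theta|S_j|=o_P(1)$. On $U$ we have $f=(1-O(n^{-1/3}))/(2\pi)$. The sum $\sum_i\varphi_{a_j,r^2}(u_i)$ therefore has mean $nr^4/4-O(\delta^4)$, and its variance tends to $\delta^6/6$. By (A4) and (A13),
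$$g(S_j)\geqslant\delta^3\big(\xi_{n,j}/\sqrt6-M_2\big)-o_P(1),$$
where $\xi_{n,j}$ is the standardized sum and $M_2$ does not depend on $\delta\leqslant1$.

The summands are bounded by $r^2\to0$, and the covariances between different sums are $O(nr^8)\to0$. By the multivariate Lindeberg theorem, the $\xi_{n,j}$ converge jointly to independent standard normal variables. For small fixed $\delta$, we thus have $\max_jg(S_j)\geqslant\delta^3$ with limiting probability as close to one as desired.

Next we bound the total gain of the large groups that have at most $\varepsilon n^{2/3}$ members and a member with $u_i\in U$. For such a group $A$, choose a power of two $\ell$ with
$$\ell\leqslant R:=\sqrt{2\theta|A|}<2\ell.$$
Then $n^{-1/2}\lesssim\ell\lesssim\sqrt\varepsilon\,n^{-1/6}$. Its center lies in one of $O(n^{-1/3}\ell^{-2})$ deterministic half-open grid squares $Q$ of side $\ell$. By Proposition 3.1(c), each square holds at most one center at this scale.

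Let $Q^+$ now be the $(2\ell+\eta_n)$-neighborhood of $Q$. By (A3), (A13) and $E\varphi_{a,s}(u)\leqslant s^2/4$,
$$g(A)\leqslant n(R+\eta_n)^2Z(Q^+)+\frac n4\Big\{(R+\eta_n)^4-\frac{R^4}t\Big\}\lesssim n\ell^2Z(Q^+)+\sqrt n\,\ell^3.$$
By (E3), the last expression has mean $O(\sqrt n\,\ell^3)$. Sum over squares and scales. The total gain is bounded by a nonnegative variable with mean
$$O\Big(\sum_\ell n^{1/6}\ell\Big)=O(\sqrt\varepsilon).$$
For small $\varepsilon$, it is below $\delta^3/2$ with probability as close to one as desired. Proposition 3.1(d), applied to the best $S_j$, then forces a group of size above $\varepsilon n^{2/3}$ to meet $S_j$.

**Proof of part (c).** We may take $u_i\sim N(0,I_2)$. Then $W'(s)=1-e^{-s/2}$, so $W(s)-s^2/(4t)$ has the unique maximizer $2t\mu$. Theorem 3.2(a) gives $L_1/n\to\mu$ and $L_2/n\to0$ in probability.

Let $a$ be the center of the largest group and $s=2tL_1/n$. Bound $G$ above by (A2) and (A3), and below by (A5) with the ball $\mathbb B(0,\sqrt s)$. This gives
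$$\int_0^s\{P_n(H_{\Lambda,0,w})-P_n(H_{\Lambda,a,w})\}\,dw\lesssim\frac{L_2+1}n.\tag{A14}$$
Put $F(w,v)=P(|u-v|^2\leqslant w)$. The Poisson mixture representation of the noncentral chi-square law yields
$$\big(1-e^{-|v|^2/2}\big)\frac w2e^{-w/2}\leqslant F(w,0)-F(w,v)\leqslant\frac{|v|^2}2.\tag{A15}$$
Since $P(H_{\Lambda,a,w})=EF(w,a+\Lambda^{\mathrm T}x)$, it follows from (A14), (A15) and (E1) that $a\to0$ in probability.

By Proposition 3.1, members of the largest group satisfy $|z_i-a|^2\leqslant s$. All other subjects satisfy
$$|z_i-a|^2\geqslant s-2\theta\max(L_2,D_0).\tag{A16}$$
Thus, uniformly in $i$, members have $|u_i|\leqslant\sqrt{2t\mu}+o_P(1)$ and nonmembers have $|u_i|\geqslant\sqrt{2t\mu}-o_P(1)$.

On the circle of radius $\sqrt{2t\mu}$, the function $2\pi tf$ equals $t_*=t(1-\mu)$. We have $t_*<1$, because the strictly concave function $1-e^{-ty}-y$ has negative derivative at its positive zero. Also $t_*e^{-t_*}=te^{-t}$, so $I(t_*)=I(t)$. Apply Lemma A.2 outside a slightly smaller circle, and Lemma A.3 at $k-1$ distinct points on a slightly larger one. This proves $L_k/\log n\to1/I(t)$ for $k\geqslant2$.

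It remains to prove the central limit theorem. By the asymptotic equicontinuity implied by (E1),
$$(P_n-P)(H_{\Lambda,a,w})=(P_n-P)(H_{0,0,w})+o_P(n^{-1/2})$$
uniformly in $w\leqslant2t$, and likewise with $0$ in place of $a$. Insert this in (A14), and use (A15) and $L_2=O_P(\log n)$. We obtain $|a|^2=o_P(n^{-1/2})$.

By (A16), the fraction $y=L_1/n$ lies between $P_n(H_{\Lambda,a,s'})$ and $P_n(H_{\Lambda,a,s})$, where $s'=s-O_P(\log n/n)$. Using (A15) and equicontinuity once more, we find
$$y-1+e^{-ty}=(P_n-P)(|u|^2\leqslant2t\mu)+o_P(n^{-1/2}).$$
The event on the right has probability $\mu$. The left side vanishes at $y=\mu$, where its derivative is $1-t(1-\mu)>0$. The binomial central limit theorem and the delta method complete the proof. ∎
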